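# ENVELOPE QUANTILE REGRESSION FROM THE CENTER TO THE TAILS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ding, Su, Zhu and Wang (2021) proved that enveloping does not increase, and can reduce, the asymptotic covariance of quantile regression when the quantile level $\tau$ and the number of predictors $p$ are fixed and the envelope dimension is known. We let $\tau$ tend to zero and $p$ diverge, select the envelope from the data, and show that enveloping then improves the rate of convergence. We assume nondegenerate sub-Gaussian predictors, a regular conditional density near the quantile, and a slope with detectable components in separated eigenspaces of bounded total dimension. If the slope is of the order of the local error scale, and $n\tau$ and $n/p$ grow faster than $\log^2n$, then the squared error is of order $1/(n\tau)+p/n$ on that scale. Without the envelope, the minimax order is at least $p/(n\tau)$. The intercept and the material contrasts are asymptotically normal if also $p=o(\sqrt{n/\tau})$. This range widens as $\tau$ decreases and allows $p$ to exceed $n\tau$. For normal predictors, asymmetric Laplace errors and simple material eigenvalues, we attain the local minimax risk with its exact constant. For a fixed distribution, we recover the known covariance of the regression coefficients without knowing the envelope dimension and without nonconvex optimization.

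*Key words and phrases:* Asymptotic efficiency, diverging dimension, envelope model, intermediate quantile, minimax risk.

## 1. Introduction

Envelope methods, introduced by Cook, Li and Chiaromonte (2010), gain efficiency by tying a regression coefficient to the eigenstructure of a covariance matrix. Cook, Helland and Su (2013) developed predictor envelopes and related them to partial least squares, which Cook and Forzani (2019) studied in high dimensions. Zhang and Mai (2018) gave consistent rules for the envelope dimension. Zhang, Deng and Mai (2023) estimated envelopes by choosing among principal components.

The work closest to ours is the envelope quantile regression (EQR) of Ding et al. (2021). Their Theorem 2 shows that a generalized method of moments (GMM) estimator is asymptotically normal and at least as efficient as the standard quantile regression (QR) estimator. Later work treated censored responses (Zhao, Van Keilegom and Ding (2022)), Bayesian inference (Lee, Chakraborty and Su (2022)) and the Huber loss (Zhou, Cook and Zou (2024)). The GMM theory keeps the loss and the dimension fixed, so the gain it describes is a constant factor.

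Efficiency matters most in the tails, where a QR at level $\tau$ rests on about $n\tau$ observations. Chernozhukov (2005) developed the tail theory for fixed $p$. Tang, Wang and Li (2024) allowed very large $p$, given a sparse slope and more than $n^{1/2}$ tail observations. Aghbalou et al. (2024) reduced the dimension by inverse regression on the tail observations. An envelope offers something different, because the predictor covariance is estimated from all $n$ observations at any quantile level. Only a few coordinates remain to be learned from the tail.

We make three contributions. Their conditions are (C1)–(C4) in Section 3, the main one being that the slope has detectable components in separated eigenspaces of bounded total dimension. First, we obtain linear expansions in which $\tau$, $p$ and the distribution vary with $n$ and the envelope is unknown. For a slope of the order of the local error scale, they give the squared error $1/(n\tau)+p/n$, and normal limits even when $p\gg n\tau$. Second, we prove a lower bound with the matching constant in a normal–Laplace model. To our knowledge, these are the first results on envelope estimation at quantile levels tending to zero. Third, for a fixed distribution, we recover the regression part of Theorem 2 of Ding et al. (2021) with the dimension selected from the data, and we find the exact rank of the efficiency gain.

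Several ingredients are borrowed. The moment conditions are those of Ding et al. (2021). QR on principal components appears in Ando and Tsay (2011) and Giglio, Kelly and Pruitt (2016), and our choice of components is in the spirit of Zhang, Deng and Mai (2023). We also use one-step GMM (Newey and McFadden (1994)), sample splitting (Schick (1986)), density weighting (Newey and Powell (1990)) and the Hessian estimator of Powell (1991).

Section 2 describes the model, Section 3 states the results, and Section 4 completes the estimation procedure. Section 5 gives examples and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the Moore–Penrose inverse. Symmetric matrices are compared in the Loewner order, and $A\asymp A'$ means $c^{-1}A'\le A\le cA'$. The constant $c$ does not depend on $n$ and may change from line to line. Vectors in $\mathbb R^p$ and $p\times p$ matrices are padded with zeros in the intercept position when needed.

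## 2. EQR with a Varying Quantile Level

### 2.1. A brief review of the EQR

We observe $n$ independent copies of $(Y,X)$, where $X\in\mathbb R^p$ and
$$Y=\theta^TW+e,\qquad W=(1,X^T)^T,\qquad\theta=(\mu,\beta^T)^T,\qquad \Pr(e\le0\mid X)=\tau .$$
We assume $\beta\ne0$, and take $\tau\le1/2$ by changing the sign of $Y$ if necessary. Let $f(t\mid X)$ be the conditional density of $e$ near zero, $X_c=X-\mathrm EX$ and $\Sigma=\mathrm{var}(X)$. Let $w=w(X)$ be a given weight, bounded away from zero and infinity. Put $\rho_\tau(t)=t\{\tau-I(t<0)\}$ and
$$\psi(\vartheta)=wW\{\tau-I(Y<\vartheta^TW)\},\qquad\psi=\psi(\theta),$$
$$H=\mathrm E\{wf(0\mid X)WW^T\},\qquad\Lambda=\mathrm{var}(\psi),\qquad J=H\Lambda^{-1}H .$$
The usual asymptotic covariance of the weighted QR is $J^{-1}$. It is smallest when $w\propto f(0\mid X)$.

Ding et al. (2021) take $w=1$ and work in the following fixed setting. We read their bound on the density as holding in a neighborhood of the quantile.

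**(C0)** The law of $(Y,X)$, $\tau$ and $w$ do not depend on $n$. We have $\mathrm E\|X\|^4<\infty$, and $\Upsilon=\mathrm{var}\{\mathrm{vech}(X_cX_c^T)\}$ is nonsingular. For some $a>0$, $f(t\mid X)$ is uniformly bounded on $|t|\le a$ and continuous at $t=0$, and $f(0\mid X)$ is bounded away from zero.

Their estimator of $(\theta,\mathrm{vech}\,\Sigma)$ has asymptotic covariance
$$\Psi\{\Psi^T\mathrm{diag}(J,\Upsilon^{-1})\Psi\}^\dagger\Psi^T,\tag{2.1}$$
where $\Psi$ is the Jacobian of the parameterization $\beta=\Phi\eta$, $\Sigma=\Phi\Omega\Phi^T+\Phi_0\Omega_0\Phi_0^T$. Here $\Phi$ and $\Phi_0$ are orthonormal bases of the envelope $\mathcal E$, the smallest reducing subspace of $\Sigma$ containing $\beta$, and of its complement.

### 2.2. The information in the predictors

Let $\lambda_1,\dots,\lambda_u$ be the distinct eigenvalues of $\Sigma$ whose eigenprojections $P_j$ satisfy $\beta_j=P_j\beta\ne0$, and let $\phi_j=\beta_j/\|\beta_j\|$. Then $\mathcal E=\mathrm{span}(\phi_1,\dots,\phi_u)$. Let $\mathcal H\supseteq\mathcal E$ be the range of $\sum_jP_j$, and let $r=\dim\mathcal H$. Thus $r=u$ exactly when these eigenvalues are simple. Define
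$$Q=I_p-\sum_jP_j,\qquad\Pi=I_{p+1}-Q,\qquad R_j=Q(\lambda_jI-\Sigma)^\dagger,\qquad T_j=P_j-\phi_j\phi_j^T,$$
and the mean-zero vectors
$$\xi=\sum_jR_jX_cX_c^T\beta_j,\qquad\zeta=\sum_jT_jX_cX_c^T\phi_j .$$
The vector $\xi$ measures the error made by projecting $\beta$ on sample eigenspaces. The vector $\zeta$ is a control variate, and it vanishes when $r=u$. Let
$$B=\mathrm E(\xi\zeta^T)\{\mathrm{var}(\zeta)\}^\dagger,\qquad\xi^*=\xi-B\zeta,\qquad C=\mathrm{var}(\xi^*),\qquad V=(J+C^\dagger)^{-1}.$$

**Proposition 1.** *Under* (C0) *with $w=1$, the block of* (2.1) *that belongs to $\theta$ equals $V$. The gain $J^{-1}-V$ is positive semidefinite and has rank $p-r$.*

The gain is therefore governed by $r$ rather than $u$. For example, with equicorrelated predictors and $\beta=(1,2,0,\dots,0)^T$, we have $r=p$ and there is no gain. The proposition also suggests what happens in the tails. On the local error scale, $J$ is of order $\tau$, whereas $C^\dagger$ need not shrink with $\tau$.

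## 3. Theoretical Results

We now allow the law of $(Y,X)$, $\tau$, $p$ and $w$ to depend on $n$. Let $a=a_n>0$ be an unknown local error scale, and put
$$b=\frac{\|\beta\|}a,\qquad\epsilon_n=\frac1{\sqrt{n\tau}}+b\sqrt{\frac pn},\qquad d_n=b(1+b)\frac pn,\qquad D=a(\tau^{-1/2}\Pi+bQ).$$
The following conditions are to hold with a constant $K$ that does not depend on $n$.

**(C1)** $K^{-1}\le w\le K$ and $K^{-1}\le af(0\mid X)/\tau\le K$. For $|t|\le a$, $|f(t\mid X)-f(0\mid X)|\le K\tau|t|/a^2$.

**(C2)** For every unit vector $v$, $\mathrm E\exp\{(v^TW)^2/K^2\}\le2$. Also $\Sigma\ge K^{-1}I_p$, and $\mathrm{var}(X_c^TAX_c)\ge K^{-1}\|A\|_F^2$ for every symmetric $A$ of rank at most $2u$.

**(C3)** $r\le K$, and each $\lambda_j$ is at distance at least $K^{-1}$ from every other distinct eigenvalue of $\Sigma$.

**(C4)** $\tau b^2\le K$, $\ s_n=(\epsilon_n+\sqrt{p/n})\log n\to0$, and $\min_j\|\beta_j\|/(a\epsilon_n\sqrt{\log n})\to\infty$.

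Condition (C1) covers both central and tail quantiles; see Section 5. Condition (C3) requires no separation among the remaining $p-r$ eigenvalues. In (C4), $\tau b^2$ is the order of the ratio of $J$ to $C^\dagger$, so the first requirement keeps us where the envelope is informative. The last requirement makes the envelope detectable. Conditions (C3) and (C4) are automatic under (C0).

Split the sample into six folds of size $m=n/6$, indexed modulo six, discarding at most five observations. Let $\mathbb P_k$ and $S_k$ be the average and the sample covariance of $X$ in fold $k$. Let $G_j$ be the positions of $\lambda_j$ among the ordered eigenvalues of $\Sigma$. The estimators use the versions of $u$ and $G_j$ selected in Section 4.

Given $S_k$, let $\check P_j$ project on its eigenvectors with positions in $G_j$, and let $\check\lambda_j$ be the mean of the corresponding eigenvalues. Put $\check Q=I_p-\sum_j\check P_j$. Let $\check R_j$ invert $\check\lambda_jI-S_k$ on the range of $\check Q$ and vanish on its complement. The *spectral estimator* is
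$$\hat\theta_S=\frac16\sum_k\check\theta_k,\qquad\check\theta_k\in\underset{\vartheta:\,\check Q\vartheta=0}{\mathrm{argmin}}\ \mathbb P_{k+1}\,w\rho_\tau(Y-\vartheta^TW).$$
For a fit with slope $\check\beta$, put $\check\beta_j=\check P_j\check\beta$, $\check\phi_j=\check\beta_j/\|\check\beta_j\|$ and $\check T_j=\check P_j-\check\phi_j\check\phi_j^T$. The *one-step estimator* is
$$\hat\theta_G=\frac16\sum_k\Big[\check\theta_{k+1}+\hat V\big\{\hat H\hat\Lambda^{-1}\mathbb P_k\psi(\check\theta_{k+1})+\hat C^\dagger y_k\big\}\Big],\qquad y_k=\sum_j\big(\check R_jS_k\check\beta_j-\hat B\check T_jS_k\check\phi_j\big).$$
In the $k$th term, the checked quantities belong to the fit $\check\theta_{k+1}$. The hatted matrices, defined in Section 4, are computed from the three remaining folds.

We say that an estimator $\theta^\sharp$ has *influence function* $\varphi$ if, for every nonrandom sequence of matrices $A$ with $p+1$ columns,
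$$\Big\|A\Big(\theta^\sharp-\theta-\frac1n\sum_{i=1}^n\varphi_i\Big)\Big\|=o_p\big(n^{-1/2}\|AD\|_F\big)+O_p\big(ad_n\|A\|\big).\tag{3.1}$$
For $A=I$, the right side is $o_p(a\epsilon_n)$. The term $ad_n$ carries no factor $1/\tau$. Let $N=(\Pi H\Pi)^\dagger$.

**Theorem 1.** *Assume* (C1)–(C4), *or* (C0).

(1) *The estimator $\hat\theta_S$ has influence function $\varphi_S=N\psi+(I-NH)\xi$, and $V_S=\mathrm{var}(\varphi_S)\asymp D^2$. In particular,*
$$\|\hat\theta_S-\theta\|^2=O_p\Big\{a^2\Big(\frac1{n\tau}+\frac{b^2p}n\Big)\Big\}.$$

(2) *Let $v=v_n$ be unit vectors. Suppose that either*
$$b(1+b)p=o(\sqrt{n/\tau})\ \text{ and }\ \liminf\|\Pi v\|>0,\qquad\text{or}\qquad(1+b)p=o(\sqrt n).\tag{3.2}$$
*Then $\sqrt n\,v^T(\hat\theta_S-\theta)/(v^TV_Sv)^{1/2}$ converges in distribution to $N(0,1)$.*

(3) *If $\tau b^2\to0$, then $\|D^{-1}\{V_S-N\Lambda N-\mathrm{var}(\xi)\}D^{-1}\|\to0$.*

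The proof is in Section C. The matrix $N\Lambda N$ is the covariance formula of a QR that knows $\mathcal H$. Hence, when $\tau b^2\to0$, the material coordinates pay nothing to first order for the estimation of $\mathcal H$. Contrasts orthogonal to $\mathcal H$ have standard deviation of order $ab/\sqrt n$, against $a/\sqrt{n\tau}$ for the standard QR. When $\tau b^2$ is not small, the remaining quantile equations are also informative, and the one-step estimator uses them.

**Theorem 2.** *Assume* (C0), *or* (C1)–(C4) *together with*
$$p\log^2n=o\{n\tau\min(1,b^2)\}.\tag{3.3}$$

(1) *The estimator $\hat\theta_G$ has influence function $\varphi=V(H\Lambda^{-1}\psi+C^\dagger\xi^*)$. Its covariance is $V$, and $V\asymp D^2$, $V\le V_S$ and $V\le J^{-1}$.*

(2) *Under* (3.2), *$\sqrt n\,v^T(\hat\theta_G-\theta)/(v^T\hat Vv)^{1/2}$ converges in distribution to $N(0,1)$, for any of the six matrices $\hat V$. Under* (C0), *$\sqrt n(\hat\theta_G-\theta)$ converges in distribution to $N(0,V)$.*

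The proof is in Section D. By Proposition 1, the case (C0) with $w=1$ gives the covariance of Ding et al. (2021) for $\theta$, with $u$ unknown.

The two theorems fit together. Let $\hat b$ be the estimate of $b$ in Section 4, and let $\hat s_n$ be $s_n$ with $b$ replaced by $\hat b$. Define $\hat\theta=\hat\theta_G$ if $\tau\hat b^2\ge\hat s_n$, and $\hat\theta=\hat\theta_S$ otherwise.

**Corollary 1.** *Assume* (C1)–(C4), *$r=u$ and $w\propto f(0\mid X)$. Then $\hat\theta$ has influence function $\varphi$, whether or not* (3.3) *holds.*

For the lower bound, consider the *normal–Laplace model*. In it, $X\sim N(0,\Sigma)$, and $e$ is independent of $X$ with density $\tau(1-\tau)\exp\{-\rho_\tau(t)\}$. Condition (C1) holds with $a=1$ and $w=1$.

**Theorem 3.** *Take a sequence of normal–Laplace distributions that satisfies* (C2)–(C4) *with $r=u$, and let $V$ and $J$ refer to this sequence. Fix $L\ge1$. There are families $\mathcal P_{n,L}$ of normal–Laplace distributions, containing the given ones and having the same eigenvalues and envelope dimension, with the following properties. The constants $c,c'$ do not depend on $L$.*

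(1) *For every estimator $\theta^\sharp$ and every matrix $A$,*
$$\sup_{\mathcal P_{n,L}}n\,\mathrm E\|A(\theta^\sharp-\theta)\|^2\ge\{1-cL^{-2}-o(1)\}\,\mathrm{tr}(AVA^T).$$

(2) *Let $\mathcal R_n(\theta^\sharp)=\sup_{\mathcal P_{n,L}}\mathrm E\min\{n\|\theta^\sharp-\theta\|^2/\mathrm{tr}(V),\,c'L^2\}$. Then*
$$1-cL^{-2}\le\liminf_n\inf_{\theta^\sharp}\mathcal R_n(\theta^\sharp)\le\limsup_n\mathcal R_n(\hat\theta)\le1 .$$

(3) *If instead $\theta$ ranges freely over a cube of half-side $L/\sqrt{n\tau}$, with $\Sigma$ known, then the lower bounds in* (1) *and* (2) *hold with $J^{-1}$ in place of $V$.*

The proof is in Section E. Letting $L\to\infty$ shows that $\mathrm{tr}(V)/n\asymp1/(n\tau)+b^2p/n$ is the exact local minimax risk in this model, and that $\hat\theta$ attains it. Part (3) gives $\mathrm{tr}(J^{-1})/n\asymp p/(n\tau)$. Without the envelope, no estimator is uniformly consistent unless $p=o(n\tau)$. The ratio of the two risks is of order $\min\{p,1/(\tau b^2)\}$.

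## 4. Estimation

The procedure needs only eigendecompositions, linear programs and matrix inversions. An estimator may be defined arbitrarily if an operation below is undefined; the proofs show that this has vanishing probability.

Given a fit and a fold not used to compute it, let $\hat h$ be the $\lceil m\tau/\log n\rceil$th smallest absolute residual in that fold. Put $M=(\log n)^{1/3}$. The envelope is selected in three steps.

**Step 1.** Order the eigenvalues of $S_1$, and cut the list wherever two neighbors differ by more than $\|S_1\|/M$. The blocks with at most $M$ members are the candidates.

**Step 2.** On fold 2, fit the weighted QR with its slope $\tilde\beta$ restricted to the span of the candidate eigenvectors. Compute $\hat h$ for this fit on fold 3. Put $\hat a=\hat h\log n$ and $\hat b=\|\tilde\beta\|/\hat a$.

**Step 3.** Retain a candidate if the projection of $\tilde\beta$ on its eigenvectors has norm greater than $\hat a\{(n\tau)^{-1/2}+\hat b(p/n)^{1/2}\}\sqrt{\log n}$.

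**Proposition 2.** *Assume* (C1)–(C4), *or* (C0). *With probability tending to one, the retained blocks are $G_1,\dots,G_u$, and $\hat a/a$ and $\hat b/b$ lie in $[c^{-1},c]$.*

It remains to define the matrices in the $k$th term of $\hat\theta_G$. Take the fit $\check\theta_{k+3}$, and compute its $\hat h$ on fold $k+5$. Form $\check\xi$ and $\check\zeta$ from the checked quantities of this fit, centering $X$ at the mean of fold $k+3$. With $\mathbb P=\mathbb P_{k+5}$, put
$$\hat H=\frac{\mathbb P\{wI(|Y-\check\theta_{k+3}^TW|\le\hat h)WW^T\}}{2\hat h},\qquad\hat\Lambda=\tau(1-\tau)\mathbb P(w^2WW^T),$$
$$\hat B=\mathbb P(\check\xi\check\zeta^T)\{\mathbb P(\check\zeta\check\zeta^T)\}^\dagger,\qquad\hat C=\mathbb P\{(\check\xi-\hat B\check\zeta)(\check\xi-\hat B\check\zeta)^T\},$$
and let $\hat J=\hat H\hat\Lambda^{-1}\hat H$ and $\hat V=(\hat J+\hat C^\dagger)^{-1}$.

## 5. Examples

Let $Y=\alpha_0+\alpha^TX+(1+\gamma^TX)\varepsilon$, where $\varepsilon$ is independent of $X$ with density $g$ and $\tau$th quantile $q_\tau$. Suppose that $1+\gamma^TX$ is bounded away from zero and infinity. Then $\beta=\alpha+q_\tau\gamma$. For logistic, normal and Student errors, take $a$ to be a small constant multiple of $\tau/g(q_\tau)$. Since $|(\log g)'|=O(1/a)$ on the relevant interval around $q_\tau$, the density requirements in (C1) hold. Suppose that $\|\alpha\|\asymp1$ and $\tau\to0$.

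- For logistic errors and $\gamma=0$, we have $b\asymp1$.
- For normal errors and $\gamma=0$, we have $b\asymp\sqrt{\log(1/\tau)}$.
- For Student errors and $\|\gamma\|\asymp1$, we have $a\asymp|q_\tau|$ and $b\asymp1$.

In each case $\tau b^2\to0$. If the other conditions hold and $p\to\infty$, then $\mathrm{tr}(J^{-1})/\mathrm{tr}(V_S)\to\infty$.

For instance, take the logistic case with (C2), (C3) and all $\|\beta_j\|$ bounded below. Let $\tau=n^{-0.8}$ and $p\asymp n^{0.85}$. There are only about $n^{0.2}$ observations in the tail, far fewer than there are predictors. Nevertheless, $\|\hat\theta_S-\theta\|^2=O_p(n^{-0.15})$, and the intercept and material coordinates are asymptotically normal at rate $n^{0.1}$.

## 6. Discussion

Under the stated conditions, the constant-factor gain of the EQR becomes a gain in rate as the quantile level moves into the tail. The results have several limits.

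They concern $\theta$, and we do not study a constrained estimator of $\Sigma$. They require $r$ to be bounded, the material eigenvalues to be separated and the components of $\beta$ to be detectable. Levels with $n\tau$ bounded are not covered. When (3.3) fails, we attain $V$ only under the additional assumptions of Corollary 1, although Theorem 1 still applies. We do not claim that (3.2) or the logarithmic factors are necessary. Finally, the folds and tuning sequences were chosen for the proofs, and we have not examined their finite-sample performance.

## Supplementary Material

All estimators are equivariant under rescaling of $Y$, so we take $a=1$ and $\|\beta\|=b$. We write $\epsilon=\epsilon_n$.

### A. Orders of magnitude and proof of Proposition 1

Take $y\in\mathcal H^\perp$ and $z\in\mathcal H\cap\mathcal E^\perp$, and put $y_j=\|\beta_j\|R_jy/b+T_jz$. Then $y^T\xi/b+z^T\zeta=X_c^TAX_c$, where $A=\frac12\sum_j(y_j\phi_j^T+\phi_jy_j^T)$. Since every $y_j$ is orthogonal to $\mathcal E$, (C3) gives
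$$2\|A\|_F^2=\sum_j\|y_j\|^2\asymp\|y\|^2+\|z\|^2 .$$
By (C2), or (C0), $\mathrm{var}(\xi/b+\zeta)$ is therefore of the order of the projection on $\mathcal E^\perp$. Hence $\mathrm{var}(\xi)\asymp C\asymp b^2Q$ and $\|B\|\le cb$. Also $H\asymp\Lambda\asymp J\asymp\tau I$. Using (C4), we obtain
$$V\asymp D^2,\qquad c^{-1}bI\le D\le c\tau^{-1/2}I,\qquad\|D\|_F^2\asymp n\epsilon^2,\qquad d_n=o(\epsilon),\qquad\epsilon=o(b).\tag{A.1}$$

*Proof of Proposition 1.* Take $\Phi=(\phi_1,\dots,\phi_u)$, and let $Q_{\mathcal E}$ project on $\mathcal E^\perp$. Differentiating the parameterization shows that the range of $\Psi$ consists of the triples $(\dot\mu,\dot\beta,\dot\Sigma)$ for which some $\alpha_1,\dots,\alpha_u\in\mathcal E^\perp$ satisfy
$$Q_{\mathcal E}\dot\beta=\sum_j\|\beta_j\|\alpha_j,\qquad Q_{\mathcal E}\dot\Sigma\phi_j=(\lambda_jI-\Sigma)\alpha_j\quad(j\le u).$$
The $j$th equation on the right is solvable exactly when $T_j\dot\Sigma\phi_j=0$. It gives $Q\alpha_j=R_j\dot\Sigma\phi_j$, and leaves $T_j\alpha_j$ free. These free parts span $\mathcal H\cap\mathcal E^\perp$. The range of $\Psi$ is thus defined by
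$$\Big(\sum_jR_j\dot\Sigma\beta_j,\ \sum_jT_j\dot\Sigma\phi_j\Big)=(Q\dot\beta,0).$$
The linear map on the left sends $X_cX_c^T$ to $(\xi,\zeta)$. Consequently, the minimum of $\mathrm{vech}(\dot\Sigma)^T\Upsilon^{-1}\mathrm{vech}(\dot\Sigma)$ under this constraint is the quadratic form of $\{\mathrm{var}(\xi,\zeta)\}^\dagger$ at $(Q\dot\beta,0)$. By block inversion, this is $\dot\beta^TC^\dagger\dot\beta$.

Now (2.1) is the covariance of a normal law on the range of $\Psi$ with precision $\mathrm{diag}(J,\Upsilon^{-1})$. Its marginal precision for $\theta$ is found by minimizing over $\dot\Sigma$, and so equals $J+C^\dagger$. Finally, $J^{-1}-V=J^{-1}C^\dagger V$ has rank $p-r$. ∎

### B. Preliminary results and proof of Proposition 2

Except in the proof of Proposition 2, we treat the $G_j$ as known. That proposition shows that this changes the estimators only on an event of vanishing probability.

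We use two standard facts. If $\bar U$ is a fold average of independent centered vectors with covariance at most $\sigma^2I$, and $A$ is independent of that fold, then
$$\|A\bar U\|=O_p(\sigma n^{-1/2}\|A\|_F).\tag{B.1}$$
If a symmetric random matrix $Z$ of order $p+1$ satisfies $\mathrm E|v^TZv|^j\le j!\,\sigma^2\kappa^{j-2}$ for all unit $v$ and $j\ge2$, then Bernstein's inequality and a union bound over a $1/4$-net give
$$\|\mathbb P_kZ-\mathrm EZ\|=O_p(\sigma\sqrt{p/n}+\kappa p/n).\tag{B.2}$$

For $D'=D$ or $D'=bI$, call a random vector *$D'$-negligible* if it is a sum $U'+U''$ such that $\|U''\|=O_p(d_n)$ and $\|AU'\|=o_p(n^{-1/2}\|AD'\|_F)$, uniformly over nonrandom $A$. By conditioning, the latter bound extends to $A$ independent of $U'$. By (A.1), a $bI$-negligible vector is $D$-negligible. To prove (3.1), it suffices to show that the remainder is $D$-negligible.

Let $\Gamma$ be an orthonormal basis of the range of $\Pi$, and let $\check\Pi=I-\check Q$. Put $\Delta_k=\mathbb P_kX_cX_c^T-\Sigma$, $\bar\xi_k=\mathbb P_k\xi$ and $\bar\psi_k=\mathbb P_k\psi$. For a nonrandom unit vector $v$, the average $\Delta_kv$ satisfies (B.1) with $\sigma=c$.

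**Lemma 1.** *For the quantities computed from $S_k$, the norms of $\Delta_k$, $\check P_j-P_j$ and $\check R_j-R_j$ are $O_p(\sqrt{p/n})$, and $S_k-\Sigma=\Delta_k+O_p(p/n)$. Moreover,*
$$(\check\Pi-\Pi)\Gamma=\sum_jR_j\Delta_kP_j\Gamma+O_p(p/n),\qquad(\check\Pi-\Pi)\theta=\bar\xi_k+O_p(bp/n).$$

*Proof.* The bound on $\Delta_k$ follows from (B.2), or from the central limit theorem under (C0). Centering at the sample mean changes $S_k$ by $O_p(p/n)$. For an eigenvalue separated as in (C3), and $\Delta=S_k-\Sigma$ small, the perturbation expansion of Kato (1966) is
$$\check P_j-P_j=(\lambda_jI-\Sigma)^\dagger\Delta P_j+P_j\Delta(\lambda_jI-\Sigma)^\dagger+O(\|\Delta\|^2).$$
On summing over $j$, the terms linking two eigenspaces in $\mathcal H$ cancel, leaving $\sum_j(R_j\Delta P_j+P_j\Delta R_j)$. Both expansions follow, since $R_j\Gamma=0$ and the intercept coordinate is unaffected. Finally, $\check R_j=\check Q\{\check Q(\check\lambda_jI-S_k)+\check\Pi\}^{-1}$. The matrix in braces is within $O_p(\sqrt{p/n})$ of its population version, which has a bounded inverse. ∎

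We control the density only on $[-1,1]$, so we clip the loss. Let $\chi(t)=\max\{-1,\min(t,1)\}$, and define
$$\ell(s)=\int_0^s[I\{e<\chi(t)\}-\tau]\,dt,\qquad\psi^\circ(\delta)=wW[\tau-I\{e<\chi(W^T\delta)\}].$$
Then $\ell(s)\le\rho_\tau(e-s)-\rho_\tau(e)$, with equality for $|s|\le1$. If $\delta$ is independent of a fold and $\|\delta\|=O_p(M\epsilon)$, then over that fold
$$\max_i|W_i^T\delta|=o_p(1).\tag{B.3}$$
Under (C2), this holds because $M\epsilon\sqrt{\log n}\to0$. Under (C0), it holds because $\max_i\|W_i\|=o_p(n^{1/4})$. Thus clipping at such a $\delta$ has no effect, with probability tending to one.

**Lemma 2.** *Let $\mathcal Q(\delta,\delta')=w[\ell\{W^T(\delta+\delta')\}-\ell(W^T\delta)]+\delta'^T\psi^\circ(\delta)$. As $\delta,\delta'\to0$,*
$$\|\mathrm E\psi^\circ(\delta)+H\delta\|\le c\tau\|\delta\|^2,\qquad\mathrm{var}\{\psi^\circ(\delta)-\psi\}\le c\tau\|\delta\|I,$$
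$$\mathrm E\mathcal Q=\tfrac12\delta'^TH\delta'+o(\tau\|\delta'\|^2),\qquad\mathrm E\mathcal Q^2\le c\tau\|\delta'\|^3 .$$
*Under* (C0), *the first bound is replaced by $o(\|\delta\|)$.*

*Proof.* The function $t\mapsto\Pr\{e<\chi(t)\mid X\}$ has derivative $f^\circ(t\mid X)=f(t\mid X)I(|t|<1)$. By (C1), for all real $t$,
$$f^\circ(t\mid X)\le c\tau,\qquad|f^\circ(t\mid X)-f(0\mid X)|\le c\tau|t|.\tag{B.4}$$
With $s=W^T\delta$ and $s'=W^T\delta'$, we have
$$\mathcal Q=w\int_0^{s'}[I\{e<\chi(s+t)\}-I\{e<\chi(s)\}]\,dt .$$
Given $X$, the two indicator differences in $\psi^\circ(\delta)-\psi$ and in $\mathcal Q$ are nonzero with probability at most $c\tau|s|$ and $c\tau|s'|$, respectively. All four claims follow by integrating (B.4) and using the bounded third moments of the projections of $W$. Under (C0), dominated convergence replaces the second inequality in (B.4). ∎

We apply the first bound only with $\|\delta\|=O_p(\epsilon)$. Under (C0), it then contributes $o_p(n^{-1/2})$, which is negligible. We do not mention this modification again.

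**Lemma 3.** *Let $\mathcal L\subseteq\mathbb R^{p+1}$ be a subspace of dimension at most $q=O(M^2)$, containing a point $\theta+\delta$ with $\|\delta\|=O_p(\epsilon)$. Suppose that $(\mathcal L,\delta)$ is independent of fold $k$. Then every minimizer of $\mathbb P_kw\rho_\tau(Y-\vartheta^TW)$ over $\mathcal L$ is within $O_p(\sqrt q\,\epsilon)$ of $\theta$.*

*Proof.* Condition on $(\mathcal L,\delta)$. Put $\gamma=\sqrt{q/(n\tau)}+\|\delta\|$, and consider $t\in\mathcal L$ with $\|t\|=L\gamma$, for a large constant $L$. By (B.3), with probability tending to one, the loss at $\theta+\delta+t$ exceeds the loss at $\theta+\delta$ by at least
$$\mathbb P_kw[\ell\{W^T(\delta+t)\}-\ell(W^T\delta)]$$
for all such $t$. Lemma 2 with first argument zero shows that the mean of this quantity is at least $\{c^{-1}(L-1)^2-c\}\tau\gamma^2$.

Write $\ell(s)=-s\{\tau-I(e<0)\}+\ell_1(s)$. The function $\ell_1$ is Lipschitz with constant $I(|e|\le1)$, and $\Pr(|e|\le1\mid X)\le c\tau$. We bound the linear part directly. For $\ell_1$, we use symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12). With independent random signs $\sigma_i$, the expected supremum over $t$ of the absolute centered process is at most
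$$cL\gamma\big[\mathrm E\|P_{\mathcal L}\bar\psi_k\|+\mathrm E\|P_{\mathcal L}\mathbb P_k\{\sigma wI(|e|\le1)W\}\|\big]\le cL\gamma\sqrt{q\tau/n}\le cL\tau\gamma^2,$$
where $P_{\mathcal L}$ projects on $\mathcal L$. By Markov's inequality, the loss increment is positive on the whole sphere with probability at least $1-c/L-o(1)$. By convexity, all minimizers then lie inside the sphere. ∎

Apply Lemma 3 to the range of $\check\Pi$, with $\delta=(\check\Pi-\Pi)\theta$. Together with Lemma 1 and (C4), it gives
$$\|\check\theta_k-\theta\|+\|\check\beta_j-\beta_j\|=O_p(\epsilon),\qquad\|\check\phi_j-\phi_j\|+\|\check T_j-T_j\|_F=o_p(1).\tag{B.5}$$

**Lemma 4.** (1) *Suppose that $\hat h$ is computed for a fit with error $\delta$, where $\|\delta\|=O_p(M\epsilon)$. Then $\hat h/h_0\to1$ in probability, where $h_0=\tau/\{2\mathrm Ef(0\mid X)\log n\}\asymp1/\log n$.*

(2) *Under the conditions of Theorem 2,*
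$$\|\hat H-H\|+\|\hat\Lambda-\Lambda\|=o_p(\tau),\qquad\|\hat B-B\|=o_p(b),\qquad\|\hat C^\dagger-C^\dagger\|=o_p(b^{-2}).$$

*Proof.* Condition on the fit, and let $h$ be a fixed multiple of $h_0$. By (B.3), we may replace $I(|e-W^T\delta|\le h)$ throughout the fold by
$$\iota_h=I\{\chi(W^T\delta-h)\le e\le\chi(W^T\delta+h)\}.$$
By (B.4),
$$\mathrm E(\iota_h\mid X)\le c\tau h,\qquad|\mathrm E(\iota_h\mid X)-2hf(0\mid X)|\le c\tau h(h+|W^T\delta|).$$
Under (C0), dominated convergence again replaces the second bound. Since $n\tau h\to\infty$, the count $\sum_i\iota_{h,i}$ equals $2mh\,\mathrm Ef(0\mid X)\{1+o_p(1)\}$. Taking $h=(1\pm\eta)h_0$, for arbitrary $\eta>0$, proves (1).

For (2), we have $\|\mathrm E(w\iota_hWW^T)-2hH\|=o_p(\tau h)$. Apply (B.2) to $Z=w\iota_hWW^T$, with $\sigma^2=c\tau h$ and $\kappa=c$. The sampling error is $O_p(\sqrt{\tau hp/n}+p/n)$, which is $o_p(\tau h)$ by (3.3). Under (C0), Chebyshev's inequality for each entry gives the same conclusion. The numerator of $\hat H$ is increasing in the bandwidth, so comparison with $h=(1\pm\eta)h_0$ proves the claim for $\hat H$. The claim for $\hat\Lambda$ follows from (B.2), or from the law of large numbers.

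Let $\check X$ be $X$ centered at the mean of fold $k+3$. Then
$$\check\xi/b+\check\zeta=\sum_j(\|\check\beta_j\|\check R_j/b+\check T_j)\check X\check X^T\check\phi_j .$$
By Lemma 1 and (B.5), the coefficient matrices are bounded and consistent. We next show that
$$\big\|\mathbb P\{(\check X^T\check\phi_j)(\check X^T\check\phi_l)\check X\check X^T\}-\mathrm E\{(X_c^T\phi_j)(X_c^T\phi_l)X_cX_c^T\}\big\|=o_p(1).$$
Under (C0), this is the law of large numbers for moments of order at most four. Under (C2), truncate the scalar factor at $c\log n$. With probability tending to one, no observation changes. The conditional mean differs from the target by $o_p(1)$, by Hölder's inequality and (B.5). By (B.2), the sampling error is $O_p(\sqrt{p/n}\log n)=o_p(1)$.

Thus the second moment matrix of $\check\xi/b+\check\zeta$ is consistent. Its two blocks are supported on the ranges of the consistent projections $\check Q$ and $\sum_j\check T_j$. By Section A, it is uniformly nonsingular there. The claims for $\hat B$ and $\hat C^\dagger$ follow. ∎

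*Proof of Proposition 2.* The sample eigenvalues are within $O_p(\sqrt{p/n})=o_p(1/M)$ of the population eigenvalues, and $M\to\infty$. By (C3), every $G_j$ is therefore a candidate with probability tending to one. There are at most $M+1$ blocks, so the candidates span a space of dimension $O(M^2)$. Together with the intercept, this space contains $\check\Pi\theta$, where $\check\Pi$ is computed from $S_1$ and the true $G_j$.

Lemma 3 shows that the fit in Step 2 has error $O_p(M\epsilon)$. By (C4), $\|\tilde\beta\|/b\to1$ in probability. By Lemma 4(1), $\hat a\asymp1$ with probability tending to one. The threshold in Step 3 is thus of order $\epsilon\sqrt{\log n}$.

Every candidate other than the $G_j$ is orthogonal to $\check\Pi\beta$. The projection of $\tilde\beta$ on any of them is therefore at most $\|\tilde\beta-\check\Pi\beta\|=O_p(M\epsilon)$, which is below the threshold. The projection for $G_j$ is at least $\|\beta_j\|-O_p(M\epsilon)$, which is above the threshold by (C4). ∎

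### C. Proof of Theorem 1

Fix $k$, and put
$$\delta=(\check\Pi-\Pi)\theta,\qquad\check\Gamma=\check\Pi\Gamma,\qquad\gamma=(n\tau)^{-1/2}+d_n=O(\epsilon).$$
By Lemma 1, $\|\delta\|=O_p(b\sqrt{p/n})$. With probability tending to one, $\check\Gamma$ spans the range of $\check\Pi$. Hence $\check\theta_k=\theta+\delta+\gamma\check\Gamma\hat t$, where $\hat t$ minimizes the convex function
$$\mathcal M(t)=\frac1{\tau\gamma^2}\mathbb P_{k+1}w\big[\rho_\tau\{e-W^T(\delta+\gamma\check\Gamma t)\}-\rho_\tau(e-W^T\delta)\big]$$
over $\mathbb R^{r+1}$. Condition on fold $k$. For each fixed $t$, (B.3) and Lemma 2 give
$$\mathcal M(t)=-\frac{t^T\check\Gamma^T\mathbb P_{k+1}\psi^\circ(\delta)}{\tau\gamma}+\frac{t^T\Gamma^TH\Gamma t}{2\tau}+o_p(1),$$
because the centered part of $\mathbb P_{k+1}\mathcal Q/(\tau\gamma^2)$ has variance $O\{1/(n\tau\gamma)\}=o(1)$.

By Lemma 2 and (B.1),
$$\check\Gamma^T\mathbb P_{k+1}\psi^\circ(\delta)=\Gamma^T\bar\psi_{k+1}-\check\Gamma^TH\delta+o_p(\sqrt{\tau/n})+O_p(\tau b^2p/n).$$
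By Lemma 1, $\check\Gamma^TH\delta=\Gamma^TH\bar\xi_k+O_p(\tau bp/n)$. Also $\Gamma^TH\bar\xi_k=O_p(\tau b/\sqrt n)=O_p(\sqrt{\tau/n})$. The linear coefficient of $\mathcal M$ is therefore $O_p(1)$.

We use the following result of Hjort and Pollard (1993). Suppose that convex random functions on a space of fixed dimension equal $-t^Tg_n+t^TH_0t/2+o_p(1)$ at each $t$, where $g_n=O_p(1)$ and $H_0>0$. Then their minimizers equal $H_0^{-1}g_n+o_p(1)$. Apply this along subsequences on which $r$ is constant and $\Gamma^TH\Gamma/\tau$ converges. Since $N=\Gamma(\Gamma^TH\Gamma)^{-1}\Gamma^T$,
$$\gamma\Gamma\hat t=N(\bar\psi_{k+1}-H\bar\xi_k)+\Gamma\,o_p\{(n\tau)^{-1/2}\}+O_p(d_n).$$
The last two terms are $D$-negligible, because $\tau^{-1/2}\|A\Gamma\|\le\|AD\|_F$.

By Lemma 1, (B.1) and $\gamma=o(b)$, the vector $\gamma(\check\Gamma-\Gamma)\hat t$ is $bI$-negligible. Also $\delta=\bar\xi_k+O_p(d_n)$. We conclude that
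$$\check\theta_k-\theta=N\bar\psi_{k+1}+(I-NH)\bar\xi_k+\text{a $D$-negligible vector}.\tag{C.1}$$
Averaging over $k$ proves (3.1).

Since $\mathrm E(\psi\mid X)=0$,
$$V_S=N\Lambda N+(I-NH)\mathrm{var}(\xi)(I-NH)^T .$$
Here $N\Lambda N\asymp\Pi/\tau$ and $\|NH\|\le c$, so $V_S\le cD^2$. Next, $\mathrm E(\xi^*\xi^T)=C$ and $\Pi HN=\Pi$. It follows that $\mathrm E(\varphi\varphi_S^T)=V\{HN+Q(I-HN)\}=V$. Also $\mathrm{var}(\varphi)=V(J+C^\dagger)V=V$. Therefore
$$\mathrm{var}(\varphi_S-\varphi)=V_S-V.\tag{C.2}$$
In particular, $V_S\ge V\asymp D^2$, which completes (1). Part (3) follows from $\|D^{-1}NH\|\le c\sqrt\tau$ and $\mathrm{var}(\xi)\asymp b^2Q$.

For (2), either condition in (3.2) gives $\sqrt n\,d_n=o(\|Dv\|)$. The remainder in (3.1) with $A=v^T$ is then $o_p(\|Dv\|/\sqrt n)$. We can write
$$v^T\varphi_S/\|Dv\|=v_1^T\psi+v_2^T\xi,\qquad\|v_1\|\le c\tau^{-1/2},\qquad\|v_2\|\le c/b .$$
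Under (C2), this variable has fourth moment at most $c/\tau$. Lyapunov's condition holds because $n\tau\to\infty$. Under (C0), the ordinary central limit theorem applies. ∎

### D. Proofs of Theorem 2 and Corollary 1

Fix $k$, and let $\delta=\check\theta_{k+1}-\theta$. Put $F_1=VH\Lambda^{-1}$ and $F_2=VC^\dagger$, so that $F_1H+F_2Q=I$. Let $\hat F_1$ and $\hat F_2$ be their plug-in versions, which are independent of folds $k$, $k+1$ and $k+2$. The error of the $k$th term of $\hat\theta_G$ is exactly
$$(I-\hat F_1H-\hat F_2Q)\delta+\hat F_1\{\mathbb P_k\psi(\check\theta_{k+1})+H\delta\}+\hat F_2(y_k+Q\delta).\tag{D.1}$$

*The matrices.* Let $Q'$ be the projection $\check Q$ of the fit $\check\theta_{k+3}$, so that $\hat C^\dagger=Q'\hat C^\dagger Q'$. By Lemma 1 and (3.3), $\|Q'-Q\|=o_p(b\sqrt\tau)$. Hence $\|DQ'-bQ\|=o_p(b)$. Lemma 4 and (A.1) now give
$$\|D(\hat C^\dagger-C^\dagger)\|=o_p(1/b),\qquad\|D(\hat V^{-1}-V^{-1})D\|=o_p(1).$$
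Consequently, $\|D^{-1}(\hat V-V)D^{-1}\|=o_p(1)$, and
$$\|D^{-1}(\hat F_1-F_1)\|=o_p(\tau^{-1/2}),\qquad\|D^{-1}(\hat F_2-F_2)\|=o_p(1/b).\tag{D.2}$$
In the same way, $\|D^{-1}\hat F_1\|=O_p(\tau^{-1/2})$ and $\|D^{-1}\hat F_2\|=O_p(1/b)$. We also have $\|\hat F_1\|=O_p(1/\tau)$ and $\|\hat F_2\|=\|I-\hat V\hat J\|=O_p(1)$.

*The first term of* (D.1). By (D.2), its matrix equals $DZD^{-1}$ with $\|Z\|=o_p(1)$. This matrix has norm $O_p(1)$ and is independent of $\delta$. The linear part of (C.1) has covariance at most $cD^2/n$, and $\|ADZ\|_F=o_p(\|AD\|_F)$. Applying (C.1) conditionally, with $ADZD^{-1}$ in place of $A$, shows that the first term is $D$-negligible.

*The second term.* By (B.3), (B.5) and Lemma 2,
$$\mathbb P_k\psi(\check\theta_{k+1})+H\delta=\bar\psi_k+\bar U+O_p(1/n+\tau b^2p/n).$$
Given the other folds, $\bar U$ is a centered average whose summands have covariance at most $c\tau\|\delta\|I$. By (B.1) and (D.2), both $\hat F_1\bar U$ and $(\hat F_1-F_1)\bar\psi_k$ are $D$-negligible. After multiplication by $A\hat F_1$, the last remainder has norm
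$$O_p\big(\|AD\|_F\,\tau^{-1/2}/n\big)+O_p\big(\|A\|\,b^2p/n\big).$$
It is negligible because $n\tau\to\infty$. The second term is thus $F_1\bar\psi_k$ plus a $D$-negligible vector.

*The third term.* Since $\check R_jS_{k+1}\check\beta_j=0$, Lemma 1 gives
$$\check R_jS_k\check\beta_j=R_j(\Delta_k-\Delta_{k+1})\check\beta_j+O_p(bp/n).$$
We have $(I-P_j)\check\beta_j=(\check P_j-P_j)\check\beta_j=O_p(b\sqrt{p/n})$. By (B.5), $P_j\check\beta_j-\beta_j=\Gamma\,o_p(b)$. Applying (B.1) to the columns of $R_j(\Delta_k-\Delta_{k+1})\Gamma$, we find that
$$\sum_j\check R_jS_k\check\beta_j-(\bar\xi_k-\bar\xi_{k+1})$$
is $bI$-negligible. By (C.1) and $QN=0$, so is $Q\delta-\bar\xi_{k+1}$. Both vectors are independent of $\hat F_2$.

Next, $\check T_j\check\phi_j=0$ and $(\Sigma-\lambda_jI)P_j=0$, so
$$\check T_j\Sigma\check\phi_j=\check T_j(\check P_j-P_j)(\Sigma-\lambda_jI)(\check P_j-P_j)\check\phi_j=O_p(p/n).$$
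Conditioning on the fit and using (B.5) gives $\check T_j\Delta_k\check\phi_j=T_j\Delta_k\phi_j+o_p(n^{-1/2})$. Therefore, in Euclidean norm,
$$\hat B\sum_j\check T_jS_k\check\phi_j=B\,\mathbb P_k\zeta+o_p(b/\sqrt n)+O_p(bp/n).$$
Since $b\|A\hat F_2\|_F=O_p(\|AD\|_F)$ and $\|\hat F_2\|=O_p(1)$, all these remainders are $D$-negligible after multiplication by $\hat F_2$. By (B.1) and (D.2), so is $(\hat F_2-F_2)\mathbb P_k\xi^*$. The third term is thus $F_2\mathbb P_k\xi^*$ plus a $D$-negligible vector.

Averaging (D.1) over $k$ proves (3.1) with influence function $\varphi$. The covariance claims follow from (A.1), (C.2) and the definition of $V$. The normal limits follow as in Section C, using $\|F_1^Tv\|\le c\tau^{-1/2}\|Dv\|$ and $\|F_2^Tv\|\le c\|Dv\|/b$. Finally, $v^T\hat Vv/v^TVv\to1$ in probability, because $\|D^{-1}(\hat V-V)D^{-1}\|=o_p(1)$. ∎

*Proof of Corollary 1.* Suppose first that $\tau b^2\to0$. Then
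$$\|D\{V^{-1}-\Pi J\Pi-C^\dagger\}D\|=O(b\sqrt\tau)\to0,$$
so $\|D^{-1}\{V-(\Pi J\Pi)^\dagger-C\}D^{-1}\|\to0$. Since $w\propto f(0\mid X)$, we have $H\propto\Lambda$ and hence $N\Lambda N=(\Pi J\Pi)^\dagger$. Since $r=u$, we have $C=\mathrm{var}(\xi)$. Theorem 1(3) and (C.2) then show that $\hat\theta_S$ has influence function $\varphi$.

In general, pass to a subsequence on which $\tau b^2/s_n$ converges to a limit in $[0,\infty]$. If the limit is finite, then $\tau b^2\to0$. If it is positive, then (3.3) holds, because
$$\frac{p\log^2n}{n\tau\min(1,b^2)}\le\frac{s_n^2}{\tau b^2}=O(s_n).$$
For a finite positive limit, both estimators therefore have influence function $\varphi$. For the limits $0$ and $\infty$, Proposition 2 shows that the rule chooses $\hat\theta_S$ and $\hat\theta_G$, respectively, with probability tending to one. ∎

### E. Proof of Theorem 3

Let $(\omega_l,v_l)$ be orthonormal eigenpairs of $\Sigma$ on $\mathcal H^\perp$. Put
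$$\eta_j=\|\beta_j\|,\qquad c_{lj}=\frac{\lambda_j\omega_l}{(\lambda_j-\omega_l)^2},\qquad C_l=\sum_j\eta_j^2c_{lj}.$$
In the normal–Laplace model, $J=\tau(1-\tau)\mathrm{diag}(1,\Sigma)$ and $C=\sum_lC_lv_lv_l^T$. For $z=\sum_lz_lv_l$, define the skew-symmetric matrix
$$\mathcal A(z)=\sum_{l,j}z_l\frac{\eta_jc_{lj}}{C_l}(v_l\phi_j^T-\phi_jv_l^T).$$
Direct calculation gives $\mathcal A(z)\beta=z$, $\|\mathcal A(z)\|_F\le c\|z\|/b$ and
$$\tfrac12\big\|\Sigma^{-1/2}\{\mathcal A(z)\Sigma-\Sigma\mathcal A(z)\}\Sigma^{-1/2}\big\|_F^2=z^TC^\dagger z.\tag{E.1}$$

For $t\in\mathbb R^{p+1}$, let
$$O_t=\exp\{\mathcal A(Qt)\},\qquad\Sigma_t=O_t\Sigma O_t^T,\qquad\theta_t=O_t(\theta+\Pi t).$$
Use the basis formed by the intercept direction, the $\phi_j$ and the $v_l$. In this basis $D$ is diagonal, with entries $D_i$. Let $\mathcal P_{n,L}$ be the normal–Laplace family with parameters $(\theta_t,\Sigma_t)$ and $|t_i|\le LD_i/\sqrt n$.

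On this box, $\|\mathcal A(Qt)\|\le cL\sqrt{p/n}\to0$ and $\|\Pi t\|=o(\min_j\eta_j)$. The members therefore have the same eigenvalues and envelope dimension, and they satisfy (C1)–(C4) uniformly. The formulas for $J$ and $C$ show that their values of $\mathrm{tr}(V)$ agree up to a factor $1+o(1)$.

The derivative of $O_t$ in a direction $z\in\mathcal H^\perp$ is
$$O_t\int_0^1e^{-s\mathcal A(Qt)}\mathcal A(z)e^{s\mathcal A(Qt)}\,ds .$$
Uniformly on the box, the integral differs from $\mathcal A(z)$ by $o(\|z\|/b)$ in Frobenius norm. Hence the Jacobian of $\theta_t$ satisfies $\|\dot\theta_t-I\|=o(1)$. By (E.1), the Fisher information in $X$ is at most $\{1+o(1)\}C^\dagger$. The information in $Y$ given $X$ is
$$\tau(1-\tau)\dot\theta_t^T\mathrm{diag}(1,\Sigma_t)\dot\theta_t\le\{1+o(1)\}J .$$
The total information $\mathcal I(t)$ is thus at most $\{1+o(1)\}V^{-1}$.

Give the coordinates of $t$ independent priors, with densities proportional to $\cos^2\{\pi\sqrt n\,t_i/(2LD_i)\}$ on the box. The prior information is
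$$\mathcal I_0=\pi^2nL^{-2}D^{-2}\le cnL^{-2}V^{-1}.$$
The multivariate van Trees inequality (see Gill and Levit (1995)) states that, with expectations taken also over the prior,
$$\mathrm E\{(\theta^\sharp-\theta_t)(\theta^\sharp-\theta_t)^T\}\ge(\mathrm E\dot\theta_t)\{n\mathrm E\mathcal I(t)+\mathcal I_0\}^{-1}(\mathrm E\dot\theta_t)^T .$$

Let $\Xi=\Pi-Q$. Since $\Xi\mathcal A(z)\Xi=-\mathcal A(z)$, we have $\theta_{\Xi t}=\Xi\theta_t$. The prior is invariant under $\Xi$, so $\mathrm E\dot\theta_t$ commutes with $\Xi$, and hence with $D$. Because $\|\mathrm E\dot\theta_t-I\|=o(1)$ and $V\asymp D^2$, the right side of the inequality is at least $\{1-cL^{-2}-o(1)\}V/n$. This proves (1).

All the $\theta_t$ lie in a ball of radius $cL\epsilon$. Projecting $\theta^\sharp$ on that ball does not increase its loss, and makes the loss at most $c'L^2\mathrm{tr}(V)/n$. Applying (1) to the projected estimator gives the lower bound in (2).

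For the upper bound, take any sequence of members of $\mathcal P_{n,L}$. By Corollary 1,
$$\hat\theta-\theta_t=n^{-1}\sum_i\varphi_i+o_p(\epsilon),\qquad n\,\mathrm E\Big\|n^{-1}\sum_i\varphi_i\Big\|^2=\{1+o(1)\}\mathrm{tr}(V).$$
The truncated loss is bounded and Lipschitz in the normalized error, so its expectation is at most $1+o(1)$.

For (3), take $\theta_t=\theta+t$ with $\Sigma$ fixed. The Fisher information is then exactly $J$. Repeat the two lower-bound arguments with $D$ replaced by $\tau^{-1/2}I$. ∎

## References

Aghbalou, A., Portier, F., Sabourin, A. and Zhou, C. (2024). Tail inverse regression: Dimension reduction for prediction of extremes. *Bernoulli* **30**, 503–533.

Ando, T. and Tsay, R. S. (2011). Quantile regression models with factor-augmented predictors and information criterion. *The Econometrics Journal* **14**, 1–24.

Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics* **33**, 806–839.

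Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *The Annals of Statistics* **47**, 884–908.

Cook, R. D., Helland, I. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B* **75**, 851–877.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* **20**, 927–1010.

Ding, S., Su, Z., Zhu, G. and Wang, L. (2021). Envelope quantile regression. *Statistica Sinica* **31**, 79–105.

Giglio, S., Kelly, B. and Pruitt, S. (2016). Systemic risk and the macroeconomy: An empirical evaluation. *Journal of Financial Economics* **119**, 457–471.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

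Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer, Berlin.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Lee, M., Chakraborty, S. and Su, Z. (2022). A Bayesian approach to envelope quantile regression. *Statistica Sinica* **32**, 2339–2357.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* **4**, 2111–2245.

Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* **6**, 295–317.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, 357–384. Cambridge University Press.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics* **14**, 1139–1151.

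Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.

Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. *Electronic Journal of Statistics* **17**, 2447–2484.

Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electronic Journal of Statistics* **12**, 2193–2216.

Zhao, Y., Van Keilegom, I. and Ding, S. (2022). Envelopes for censored quantile regression. *Scandinavian Journal of Statistics* **49**, 1562–1585.

Zhou, L., Cook, R. D. and Zou, H. (2024). Enveloped Huber regression. *Journal of the American Statistical Association* **119**. arXiv:2011.00119.
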